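# A Square-Root Law for Separating Words with a Fixed Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single qubit can map any two distinct words to distinct states, but a recent result shows that no unitary memory of fixed size keeps these states a constant distance apart. We determine the exponent at which the best distance decays. For unitary automata and reset-rate quantum reservoirs of any fixed dimension $d\ge2$, the worst-case margin on words of length $n$ is $n^{-1/2+o(1)}$. One qubit attains this exponent, and $n^{1-o(1)}$ runs are needed to tell the hardest pairs apart. The same exponent governs how closely two distinct positive words can agree on all of $U(d)^2$. We also prove that the margin decays polynomially for arbitrary quantum channels, and hence for probabilistic automata. The arguments develop the analytic-witness and reset-averaging ideas of the QuaRK reservoir kernel.

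## 1 Introduction

Distinguishing two given words is the simplest task one can ask of a machine that reads a sequence [8]. For the unitary automata of Moore and Crutchfield [12], Belovs, Montoya and Yakaryılmaz [2] showed that one qubit separates every pair with some positive probability, and they conjectured that it does so with certainty. Chen and Wu [7] studied this conjecture through trace geometry. It was recently refuted in [13]: in every fixed dimension, there are distinct words whose final states are arbitrarily close for every choice of unitary transitions.

To our knowledge, two questions remain open. The first is the size of the best margin on words of length $n$, which fixes the measurement budget. The second is whether dissipation restores a constant margin. The first question also concerns almost laws of compact groups. When inverses are allowed, Thom [15] gives nontrivial words of length $n$ that are within $\exp(-cn^{\alpha})$ of the identity on all of $U(d)^2$. The words read by an automaton contain no inverses.

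Our starting point is the set-injectivity argument for the QuaRK reservoir of Aaraba, Cherkaoui, Ahmad and Wang [1]. It has two ingredients. First, collisions are zeros of an analytic function of the parameters, and this function is nonzero under strong contraction, where the most recent differing input dominates. Second, random resets turn the dynamics into a geometric average over past inputs. We make the contraction parameter complex, which turns the first ingredient into a lower bound with the optimal exponent. We use the second to construct hard pairs: geometric averages obey a resolvent equation, which locates the time scales on which an unknown automaton can be made to forget a difference.

Our contributions are the following.

1. One qubit separates every pair of words of length $n$ with margin at least $\sqrt{2/(en)}$.
2. No unitary automaton or reset-rate reservoir of fixed dimension improves the exponent $1/2$.
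3. Arbitrary channels of fixed dimension have a polynomially small margin.

Approximating inverses by positive words is central to [4, 13, 14]. We borrow error cancellation by twirling from [4, 14], pigeonholing of powers from [15], and the doubling $(U,V)\mapsto(UWV,VWU)$ from Mal'cev [11]. Our proofs do not use the theorem of [13].

Section 2 sets up the problem, Section 3 gives the constructions and results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Framework and background

### 2.1 Notation

Words are *positive*, meaning free of inverses, unless they are called group words. We write $\operatorname{len}(w)$ for the length of $w$ and $w_{\le i}$ for its first $i$ letters. For $w\in\{a,b\}^n$ and $x=(A,B)$, the product $w(x)$ is obtained by substituting $A$ for $a$ and $B$ for $b$. The leftmost letter acts last, so it is the most recent input.

The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$. For unitary $g$ we put $|g|:=\|g-I\|$. This quantity is subadditive and invariant under conjugation. The commutator $[g,g']=gg'g^{-1}g'^{-1}$ satisfies $|[g,g']|\le2\min(|g|,|g'|)$. The identity component of a group $G$ is $G^0$. Distances between tuples are maxima over coordinates.

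### 2.2 Quantum reservoirs and their margin

A $d$-dimensional *reservoir* consists of an initial state $\rho_0$ on $\mathbb C^d$ and one quantum channel for each letter. Its output on $w$ is denoted by $\rho_w$.

A *reset-rate reservoir* [1, 6] is specified by $x=(A,B)\in U(d)^2$, a state $\sigma$ and $\lambda\in[0,1]$. The letter $a$ acts by $\rho\mapsto\lambda A\rho A^\dagger+(1-\lambda)\sigma$, and $b$ acts likewise with $B$. Unrolling the recursion gives
$$
\rho_w=\lambda^n\,w(x)\rho_0w(x)^\dagger+(1-\lambda)\sum_{i=0}^{n-1}\lambda^i\,w_{\le i}(x)\,\sigma\,w_{\le i}(x)^\dagger. \tag{1}
$$
Unitary automata are the case $\lambda=1$. The *margin* of a class $\mathcal C$ of reservoirs is
$$
\gamma_{\mathcal C}(n):=\min_{u\ne v\in\{a,b\}^n}\ \sup_{\mathcal C}\ \tfrac12\|\rho_u-\rho_v\|_1 .
$$
The reservoir may thus depend on the pair. The margins of the unitary, reset-rate and unrestricted classes are denoted by $\gamma_d^{\rm unit}\le\gamma_d^{\rm reset}\le\gamma_d^{\rm all}$.

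### 2.3 Results from the literature

Besides the basic structure theory of compact Lie groups, we use the following facts.

- **(F1)** For all $d$ and $\varepsilon>0$, some nontrivial group word $w$ satisfies $|w(x)|\le\varepsilon$ on $U(d)^2$ [15, Corollary 1.2].
- **(F2)** A subgroup of $U(d)$ without nonabelian free subgroups has an abelian normal subgroup of index bounded in terms of $d$ [15, Proposition 2.3].
- **(F3)** Let $L$ be a compact Lie group. A smooth action of $L$ on a compact manifold has finitely many conjugacy classes of stabilizers. Every closed subgroup of $L$ is the stabilizer of a vector in a finite-dimensional unitary representation. The finite subgroups of a given order form finitely many conjugacy classes. See [5].
- **(F4)** A probability measure $\nu$ on $U(d)$ with $\nu*\nu=\nu$ is the Haar measure of a closed subgroup [9].
- **(F5)** If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $f=0$ implies $g=0$, then $|g|^C\le C|f|$ for some $C$. This is the Łojasiewicz inequality [3, Corollary 2.6.7].

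## 3 Methodology

### 3.1 A one-qubit embedding

Let $O(\theta)$ be the planar rotation by $\theta$, and choose $\theta\in(0,\pi/2)$ with $\sin^2\theta=1/(2n)$. Set
$$
A_z=O(\theta)\begin{pmatrix}1&0\\0&z\end{pmatrix},\qquad B_z=O(-\theta)\begin{pmatrix}1&0\\0&z\end{pmatrix}, \tag{2}
$$
and take the initial vector $e_1$. For $|z|=1$ this is a unitary automaton of the kind used in composite pulse design [10]. For $|z|<1$ it has fading memory, and $z=0$ will serve as the witness.

### 3.2 Building hard pairs

**Templates.** A *template* is a pair $(U,V)$ of distinct words of equal length in two letters $\mathsf u,\mathsf v$ and some auxiliary letters. Wherever $U$ and $V$ differ, one must read $\mathsf u$ and the other $\mathsf v$. The *weight* $h$ is the number of such positions. The *load* $q$ is the number of positions that hold $\mathsf u$ or $\mathsf v$. For unitary arguments, telescoping gives
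$$
\|U(u,v,z)-V(u,v,z)\|\le h\|u-v\|. \tag{3}
$$
Substituting one template for $(\mathsf u,\mathsf v)$ in another gives a template, and both weights and loads multiply.

**Reset words.** For $t\ge1$, a *reset word of scale $t$* has length $i\ge0$ with probability $(1-\lambda)\lambda^i$, where $\lambda=t/(t+1)$. Its letters are independent and uniform. These are the geometric weights of (1).

**Recursion.** Given a template and a large constant $M$, we set
$$
(u_0,v_0)=(a,b),\qquad (u_{j+1},v_{j+1})=\big(U(u_j,v_j,z^{(j)}),\,V(u_j,v_j,z^{(j)})\big), \tag{4}
$$
where $z^{(j)}$ is a fresh tuple of independent reset words of scale $M^j$. The words $u_j,v_j$ are distinct and have equal length.

At most scales, the value of a reset word is nearly Haar distributed on a subgroup that depends on $x$. We design one template that contracts the discrepancy along every such subgroup. The remaining directions are those that the random words have not yet explored, and a diffusive estimate controls the discrepancy there.

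### 3.3 Separation analysis

#### 3.3.1 Achievable margin

**Theorem 1 (One-qubit separation).** *For all distinct $u,v\in\{a,b\}^n$, the automaton (2) with $z$ uniform on the unit circle satisfies*
$$
\mathbb E_z\big(\tfrac12\|\rho_u-\rho_v\|_1\big)^2\ge\frac{2}{en}.
$$

The random design depends only on $n$. For a given pair and a suitable $z$, $O(n)$ runs distinguish the two words with bounded error.

#### 3.3.2 Optimality

**Theorem 2 (Uniformly close words).** *Fix $d\ge1$ and $\kappa>0$. For all large $n$, there are distinct $u,v\in\{a,b\}^n$ that agree in their first and last $\lceil n/4\rceil$ letters and satisfy*
$$
\sup_{x\in U(d)^2}\ \sum_{i=1}^n\|u_{\le i}(x)-v_{\le i}(x)\|^2\le n^{\kappa}.
$$

The summand is constant over the last quarter of the word, so
$$
\sup_x\|u(x)-v(x)\|^2\le4n^{\kappa-1}. \tag{5}
$$
The control of all prefixes also covers every reset rate at once.

**Corollary 1 (Square-root law).** *For every fixed $d\ge2$, each of*
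$$
\gamma_d^{\rm unit}(n),\qquad\gamma_d^{\rm reset}(n),\qquad\min_{u\ne v\in\{a,b\}^n}\ \sup_{x\in U(d)^2}\|u(x)-v(x)\|
$$
*equals $n^{-1/2+o(1)}$. Moreover, some pair of words of length $n$ requires $n^{1-o(1)}$ independent runs of $d$-dimensional reset-rate reservoirs to be distinguished with error at most $1/3$. This holds even if the reservoirs differ and are measured jointly.*

In a spatially multiplexed design with sub-reservoirs of fixed size, the number of sub-reservoirs times the number of shots must therefore be almost linear in the window length in the worst case.

#### 3.3.3 General dissipation

**Theorem 3 (Arbitrary channels).** *For every $d$ there is $c_d>0$ such that $\gamma_d^{\rm all}(n)\le n^{-c_d}$ for all large $n$.*

Stochastic matrices are special channels. Hence no fixed number of states lets one-way probabilistic or general quantum automata separate all pairs of words with bounded error.

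## 4 Conclusion

The worst-case margin of unitary and reset-rate memories has exponent $1/2$ in every fixed dimension $d\ge2$. Two finer questions remain. Our $o(1)$ term comes from compactness and is not explicit. For arbitrary channels, we place the margin between $\sqrt{2/(en)}$ and $n^{-c_d}$ without determining the exponent.

## References

[1] A. Aaraba, S. Cherkaoui, O. Ahmad, S. Wang. QuaRK: A quantum reservoir kernel for time series learning. arXiv:2602.13531, 2026.

[2] A. Belovs, J. A. Montoya, A. Yakaryılmaz. Can one quantum bit separate any pair of words with zero-error? arXiv:1602.07967, 2016.

[3] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] A. Bouland, T. Giurgică-Tiron. Efficient universal quantum compilation: An inverse-free Solovay–Kitaev algorithm. arXiv:2112.02040, 2021.

[5] G. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

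[6] J. Chen, H. Nurdin, N. Yamamoto. Temporal information processing on noisy quantum computers. *Phys. Rev. Applied* 14, 2020.

[7] Z. Chen, J. Wu. Exact separation of words via trace geometry. arXiv:2603.29411, 2026.

[8] P. Goralčík, V. Koubek. On discerning words by automata. *ICALP*, 1986.

[9] Y. Kawada, K. Itô. On the probability distribution on a compact group I. *Proc. Phys.-Math. Soc. Japan* 22, 1940.

[10] G. H. Low, T. Yoder, I. Chuang. Methodology of resonant equiangular composite quantum gates. *Phys. Rev. X* 6, 2016.

[11] A. I. Mal'cev. Nilpotent semigroups. *Uch. Zap. Ivanov. Gos. Ped. Inst.* 4, 1953.

[12] C. Moore, J. Crutchfield. Quantum automata and quantum grammars. *Theoret. Comput. Sci.* 237, 2000.

[13] *Positive almost laws in every fixed unitary dimension*. arXiv:2612.28531, 2026.

[14] I. Sardharwalla, T. Cubitt, A. Harrow, N. Linden. Universal refocusing of systematic quantum noise. arXiv:1602.07963, 2016.

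[15] A. Thom. Convergent sequences in discrete groups. *Canad. Math. Bull.* 56, 2013. arXiv:1003.4093.

## A Material related to the separation analysis

### A.1 Proof of Theorem 1

Write $x_z=(A_z,B_z)$. The trace distance between two pure qubit states is the modulus of the determinant of their unit vectors.

Let $i$ be the first position where $u$ and $v$ differ, and obtain $u',v'$ by deleting the first $i-1$ letters. Since $\det A_z=\det B_z=z$,
$$
\det\big(u(x_z)e_1,v(x_z)e_1\big)=z^{i-1}f(z),\qquad f(z):=\det\big(u'(x_z)e_1,v'(x_z)e_1\big).
$$
The function $f$ is a polynomial. At $z=0$ its two columns are $\cos^{n-i}\theta\cdot O(\pm\theta)e_1$, with opposite signs. By Parseval's identity,
$$
\mathbb E_z|f(z)|^2\ge|f(0)|^2\ge4\sin^2\theta\,(\cos^2\theta)^{2n-1}=\frac2n\Big(1-\frac1{2n}\Big)^{2n-1}\ge\frac2{en}.\qquad\blacksquare
$$

### A.2 Contracting templates

#### A.2.1 Useful results

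**Claim 1 (Stability).** *For a template of length $\ell$, put $F(g,v,z):=U(vg,v,z)-V(vg,v,z)$. For unitary arguments,*
$$
\|F(g,v,z)-F(g',v',z')\|\le2\ell\|g-g'\|+2\ell^2|g'|\max(\|v-v'\|,\|z-z'\|).
$$

*Proof.* Changing $g$ to $g'$ costs the first term. Since $F(I,v,z)=0$, telescoping writes $F(g',v,z)$ as a signed sum of at most $2\ell$ products. Each product has one factor $g'-I$, has $\ell$ factors taken from $(v,z)$, and has all other factors equal to $g'$ or $I$. This gives the second term. $\blacksquare$

For the next three claims, $S$ is a compact connected simple Lie group with trivial center. We realize it by its adjoint representation as a group of orthogonal matrices, with Lie algebra $\mathfrak s$. This representation is absolutely irreducible, and so is the conjugation action on $\mathfrak s$. Constants may depend on $S$. *Haar letters* are letters evaluated at independent Haar elements of $S$.

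Let $X(g)$ be the Hilbert–Schmidt projection of $g-I$ onto $\mathfrak s$. It commutes with conjugation and satisfies $\|X(g)\|\le C|g|$ and $\|g-I-X(g)\|\le C|g|^2$. Consequently,
$$
\Big\|g_1\cdots g_m-I-\sum_iX(g_i)\Big\|\le Cm^2\max_i|g_i|^2. \tag{6}
$$

For $y\in S^k$, define an operator on $\mathfrak s$ and a twirl on $S$ by
$$
P_yX:=\sum_{i=1}^ky_iXy_i^{-1},\qquad \operatorname{tw}_y(g):=\prod_{i=1}^ky_igy_i^{-1}.
$$
Some tuple $y^\star$ has $P_{y^\star}=0$. Indeed, for large $m$, summing over the $m$-torsion of a maximal torus gives a multiple of the projection onto the Lie algebra of the torus. Summing over representatives of the Weyl group then annihilates that algebra. We let $y^\star$ list the products of a representative with a torsion element, and we fix $k$ to be its size. By (6), there is $C_0\ge1$ with
$$
|\operatorname{tw}_y(g)|\le C_0(\|P_y\|+|g|)\,|g|. \tag{7}
$$

We also use the pigeonhole principle in the following form. For each $s>0$ there is $R(s)$ such that every $g\in S$ has $|g^r|\le s$ for some $1\le r\le R(s)$.

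**Claim 2 (Balanced tuples).** *For all $\eta,\tau>0$, there is a $k$-tuple $y$ of group words in Haar letters with $\Pr(\|P_y\|>\eta)\le\tau$.*

*Proof.* We build a test word that detects whether $P_y$ is large, and we use it to resample $y$.

*Step 1: second moments.* If a random $c\in S$ has a conjugation-invariant law, Schur's lemma gives
$$
\mathbb Ec=(1-\psi(c))I,\qquad\psi(c):=\frac{\mathbb E\|c-I\|_{\rm HS}^2}{2\dim\mathfrak s}.
$$
Thus $1-\psi$ is multiplicative over independent products.

Fix $y$ with $\|P_y\|>\eta$, and suppose that $|c|\le s$ surely. Schur's lemma also gives
$$
\mathbb E\|P_yX(c)\|_{\rm HS}^2=\|P_y\|_{\rm HS}^2\,\mathbb E\|X(c)\|_{\rm HS}^2/\dim\mathfrak s .
$$
Let $g=z\operatorname{tw}_y(c)z^{-1}$, where $z$ is a new Haar letter. By (6), we can fix $s=s(\eta)\le1/k$ and $c_1=c_1(\eta)>0$ such that
$$
c_1\psi(c)\le\psi(g)\le\tfrac12 .
$$

By (F1), take a group word $f$ in new Haar letters with $|f|\le s/2$ surely. It is not identically $I$, because $S$ contains a nonabelian free group. Its support is invariant under conjugation, so it generates a dense subgroup. The quadratic form $Q\mapsto\mathbb E\|Qf-fQ\|_{\rm HS}^2$ therefore vanishes only on scalar matrices. Every $g'\in S$ has eigenvalue $1$, so its distance to the scalars is at least $|g'|/2$. Hence there is $c_2>0$ with $\psi([g',f])\ge c_2\psi(g')$ for every conjugation-invariant $g'$ independent of $f$.

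*Step 2: the test word.* Fix an integer $L\ge4/(c_1c_2)$. Given $y$, let $g_1,\dots,g_L$ be independent copies of $g$, each built from its own copy of $c$, and put
$$
c':=[g_1\cdots g_L,f].
$$
Then $c'$ is conjugation-invariant and $|c'|\le s$. If $\|P_y\|>\eta$, Step 1 gives
$$
\psi(c')\ge c_2\big(1-e^{-Lc_1\psi(c)}\big)\ge\min(2\psi(c),c_2/2).
$$
Set $\eta':=\min(\eta,s,1/(4LC_0))$. If $\|P_y\|\le\eta'$ and $|c|\le\theta\le\eta'$ surely, then (7) gives $|c'|\le\theta$ surely.

Start from a word provided by (F1), and iterate $c\mapsto c'$ sufficiently often. For every $\theta\in(0,\eta']$ we obtain a group word $c$ in $y$ and Haar letters such that

- $|c|\le\theta$ surely when $\|P_y\|\le\eta'$;
- $\psi(c)\ge c_2/2$ when $\|P_y\|>\eta$.

*Step 3: resampling.* The conjugation-invariant laws with $\psi\ge c_2/2$ form a compact set. Since $S$ is simple, the Fourier coefficient of such a law at a nontrivial irreducible representation is a scalar of modulus less than $1$. Their convolution powers therefore converge weakly to Haar measure, uniformly over the set. So there are $L'$ and $p_0>0$, independent of $\theta$, such that a product of $L'$ independent samples hits any prescribed ball of radius $\eta'/(4k)$ with probability at least $p_0$.

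Start at $y^{(0)}=(I,\dots,I)$. Obtain $y^{(j+1)}$ by multiplying each coordinate of $y^{(j)}$ by its own product of $L'$ fresh copies of the test word for $y^{(j)}$. Put $p=p_0^k$, run $m\ge1/(p\tau)$ steps, and take $\theta=\eta'/(4kmL')$.

The map $y\mapsto P_y$ is $2k$-Lipschitz. From $\|P_y\|>\eta$, one step lands near $y^\star$, and so reaches $\|P_y\|\le\eta'/2$, with probability at least $p$. After that, $\|P_y\|\le\eta'$ for the rest of the run. Such a transition thus occurs at most once, which gives
$$
p\sum_{j<m}\Pr(\|P_{y^{(j)}}\|>\eta)\le1 .
$$
Some $y^{(j)}$ is therefore as required. $\blacksquare$

**Claim 3 (Positive inverses).** *For all $\theta,\tau>0$, there is a positive word $\bar z$ in a Haar letter $z$ and further Haar letters with $\Pr(|z\bar z|>\theta)\le\tau$.*

*Proof.* By Claim 2, take $y$ such that the event $\mathrm E=\{\|P_y\|\le1/(2k)\}$ has probability at least $1-\tau/2$. Let $\mathcal A$ consist of $z$ and the letters of $y$.

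Call a positive word $e$ over $\mathcal A$ *full* if it contains every letter. For $c\in\mathcal A$, write $e=pcp'$ and set $\bar c:=p'p$. Then $e_c:=c\bar c$ is conjugate to $e$. It thus suffices to find a full word with $\Pr(|e|>\theta)\le\tau$.

Consider the $k^m$ products $Y=y_{i_1}\cdots y_{i_m}$. In the Cayley tree of the free group on $\mathcal A$, let $\mathcal T$ be the union of the paths from $1$ to all the $Y^{-1}$ and to all the letters. It has $O(mk^m)$ edges. Every translate $Y\mathcal T$ is connected and contains $1$. Take the union of these translates with multiplicity, and replace each edge by two opposite arcs. The resulting graph has an Euler circuit based at $1$.

Read this circuit, writing $c$ for an arc $g\to gc$ and $\bar c=c^{-1}e_c$ for the opposite arc. We obtain a full positive word $e'$. In the free group, $e'$ is a product, in some order, of the elements
$$
(Yg)\,e_c\,(Yg)^{-1},
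$$
one for each $Y$ and each edge $(g,gc)$ of $\mathcal T$. Its linear term in (6) is
$$
P_y^m\sum_{(g,gc)\in\mathcal T}gX(e_c)g^{-1}.
$$
On $\mathrm E$, this has norm $O(m2^{-m})|e|$, with a constant independent of $m$ and $e$. Fix $m$ large. By (6), there is $\theta_1\in(0,\theta]$ such that, on $\mathrm E$, $|e|\le\theta_1$ implies $|e'|\le|e|/2$.

Let $R=R(\theta_1)$. Starting from any full word, repeat the following step: raise the word to a uniformly random power in $\{1,\dots,R\}$, then apply $e\mapsto e'$ a total of $\lceil\log_2R\rceil$ times. On $\mathrm E$, each step achieves $|e|\le\theta_1/R$ with conditional probability at least $1/R$, and all later steps preserve this inequality. After enough steps the total failure probability is at most $\tau$. By averaging, the same holds for some fixed choice of the powers. $\blacksquare$

**Claim 4 (Contraction on a simple group).** *There is $C=C(S)$ with the following property. For all $\varepsilon,\tau\in(0,1/3)$, some template of weight at most $C$ and load at most $C\log^C(1/\varepsilon)$ satisfies, with probability at least $1-\tau$ over Haar auxiliary letters $z$,*
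$$
\|U(u,v,z)-V(u,v,z)\|\le\varepsilon\|u-v\|\qquad\text{for all }u,v\in S .
$$

*Proof.* First use $2k$ auxiliary letters, evaluated at $(y,y^{-1})$ with $P_y=0$. Put $s=1/(2C_0)$ and $R=R(s)$. For $1\le r\le R$, let $e_r$ be the $m$-fold twirl of $(\mathsf{uv})^r$. It has at most $2Rk^m$ occurrences of $\mathsf u,\mathsf v$. By (7),
$$
|(uv)^r|\le s\quad\Longrightarrow\quad|e_r|\le2^{-2^m}.
$$
As in Claim 3, cyclic rotation of $e_r$ gives words $\bar{\mathsf u}_r,\bar{\mathsf v}_r$ that invert $u,v$ with error $|e_r|$.

Start with $(U_0,V_0)=(\mathsf u,\mathsf v)$. Let $W_r$ be the formal inverse of $V_{r-1}$, with $\mathsf u^{-1},\mathsf v^{-1}$ replaced by $\bar{\mathsf u}_r,\bar{\mathsf v}_r$. Set
$$
U_r=U_{r-1}W_rV_{r-1},\qquad V_r=V_{r-1}W_rU_{r-1}.
$$
The template $(U_R,V_R)$ has weight $2^R$ and load $q\le(2+2Rk^m)^R$.

Each step at most doubles $\|U-V\|$. Moreover,
$$
(UWV-VWU)W=(U-V)W(VW-I)-(VW-I)(U-V)W,
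$$
so step $r$ multiplies $\|U-V\|$ by at most $2|V_{r-1}W_r|\le2q|e_r|$. For every $u,v$, some $r$ has $|(uv)^r|\le s$. Therefore
$$
\|U_R-V_R\|\le2^Rq\,2^{-2^m}\|u-v\|.
$$
Taking $m=\log_2\log_2(1/\varepsilon)+O(1)$ makes the coefficient at most $\varepsilon/2$ and gives the stated load.

By Claim 1 with $g=g'=v^{-1}u$, the bound holds with coefficient $\varepsilon$ on a neighborhood of the compact set $\{(y,y^{-1}):P_y=0\}$. By Claim 2 and compactness, group words come arbitrarily close to this set with probability arbitrarily close to $1$. By Claim 3, so do positive words. Substituting these for the auxiliary letters changes neither the weight nor the load. $\blacksquare$

#### A.2.2 One template for all subgroups

**Claim 5 (Envelopes).** *There is a finite list of closed subgroups of $U(d)$ such that, for every closed $H\le U(d)$, some conjugate $G$ of a listed group satisfies $[G^0,G^0]\le H\le G$.*

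We call $G$ an *envelope* of $H$.

*Proof.* The group $K=[H^0,H^0]$ is connected and semisimple, or trivial. There are finitely many such subgroups up to conjugacy, since there are finitely many compact semisimple Lie algebras of bounded dimension, each with finitely many $d$-dimensional representations. Fix $K$, let $N(K)$ be its normalizer, and embed $L=N(K)/K$ in some $U(d')$.

The identity component of $H/K$ is a torus. By (F2), $H/K$ has an abelian normal subgroup $A$ of bounded index. The double centralizer $\hat A$ of $A$ in $L$ is closed and abelian, contains $A$, and is normalized by $H/K$.

Every centralizer in $L$ is the centralizer of $d'^2$ elements. By (F3), $\hat A$ therefore lies in one of finitely many conjugacy classes. The group $(H/K)\hat A/\hat A$ has bounded order in $N_L(\hat A)/\hat A$, so it too lies in one of finitely many conjugacy classes.

Let $G$ be the preimage of $(H/K)\hat A$ in $N(K)$. Then $H\le G$, and $G^0/K$ is abelian. $\blacksquare$

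**Proposition 1 (Contracting template).** *There are $h$ and $C$, depending only on $d$, with the following property. For all $\varepsilon,\tau\in(0,1/3)$, there is a template of weight at most $h$ and load at most $C\log^C(1/\varepsilon)$, with some number $r$ of auxiliary letters, such that for every closed $H\le U(d)$ with envelope $G$, the set*
$$
\mathcal Z_H:=\{z\in H^r:\ \|U(u,v,z)-V(u,v,z)\|\le\varepsilon\|u-v\|\ \text{ for all }u,v\in G\}
$$
*has Haar measure at least $1-\tau$.*

The bounds on weight and load do not depend on $\tau$, although the length does.

*Proof.* Let $m$ be a common multiple of the indices $[G:G^0]$. Each $G^0/Z(G^0)$ is a product of at most $d$ simple groups with trivial center. Let $\phi_i$ be the projections of $G^0$ onto these factors. Since the list is finite, for $g\in G^0$ we have, with uniform constants,
$$
|\phi_i(g)|\le C|g|,\qquad\operatorname{dist}(g,Z(G^0))\le C\max_i|\phi_i(g)|. \tag{8}
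$$

Apply the following templates in succession:

1. $(\mathsf u^m,\mathsf v^m)$;
2. the template of Claim 4, with parameters $\varepsilon',\tau'$ and its own auxiliary letters, for each of the finitely many simple groups that occur;
3. $(\mathsf{uv},\mathsf{vu})$.

Replace each auxiliary letter by a product $z_1^m\cdots z_L^m$ of powers of new letters. After stage 1, all values lie in $G^0$.

Let $z$ be Haar in $H$. With probability at least $1/m$ it lies in $H\cap G^0$. Conditionally on this event, $\phi_i(z)$ is Haar, because $[G^0,G^0]\le H$. The $m$-th power map of a compact connected Lie group $S$ is onto and $m$-Lipschitz, so it sends Haar measure to a measure at least $m^{-\dim S}$ times Haar measure. The law of $\phi_i(z^m)$ thus dominates $c$ times Haar measure, with $c=c(d)>0$. It follows that $\phi_i(z_1^m\cdots z_L^m)$ is within $(1-c)^L$ of Haar measure in total variation.

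Take $\tau'$ small and then $L$ large. With probability at least $1-\tau$, the conclusion of Claim 4 holds in every factor for the corresponding template. By (3) and (8), the pair $(U',V')$ entering stage 3 then satisfies
$$
\operatorname{dist}(V'^{-1}U',Z(G^0))\le C\varepsilon'\|u-v\|.
$$
Finally, $\|U'V'-V'U'\|$ is at most twice this distance. Choose $\varepsilon'=\varepsilon/(2C)$. $\blacksquare$

### A.3 Reset words

Let $\nu_t^x$ be the law of $w(x)$ for a reset word $w$ of scale $t$. Write $\mathbf 1$ for the point mass at $I$, and $\mu$ for the uniform measure on $A,B$. Summing the geometric series in the convolution algebra gives
$$
\nu_t^x=\big(\mathbf 1+t(\mathbf 1-\mu)\big)^{-1}. \tag{9}
$$
Let $\mathcal W$ be the 1-Wasserstein distance for the operator norm. It makes the probability measures on $U(d)$ a compact space, and convolution is 1-Lipschitz in each argument.

**Claim 6 (Few transitional scales).** *For each $\eta>0$ there is $J_0(\eta,d)$ such that, for all $x$ and all $M\ge2$, all but $J_0$ of the indices $j\ge0$ have $\nu_{M^j}^x$ within $\eta$ of the Haar measure of a closed subgroup.*

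*Proof.* By (F4) and compactness, there is $\beta>0$ such that $\mathcal W(\nu*\nu,\nu)\le3\beta$ forces $\nu$ to be within $\eta$ of such a Haar measure. For $t>s$, (9) gives
$$
\nu_s*\nu_t-\nu_t=\frac{s}{t-s}(\nu_t-\nu_s).
$$
Hence $\mathcal W(\nu_s*\nu_t,\nu_t)\le\beta$ when $t/s\ge1+2/\beta$. If also $\mathcal W(\nu_s,\nu_t)\le\beta$, the triangle inequality gives $\mathcal W(\nu_s*\nu_s,\nu_s)\le3\beta$.

Partition the space of measures into finitely many cells of diameter at most $\beta$. An exceptional index cannot be followed in its cell by an index larger by $\log_2(1+2/\beta)$ or more. Each cell thus contains boundedly many exceptional indices. $\blacksquare$

By (F3), fix one finite-dimensional unitary representation $\pi$ of $U(d)$ in which every envelope $G$ is the stabilizer of a unit vector $\xi_G$. The finitely many orbit maps are smooth embeddings of compact manifolds. So there is $C_\pi\ge1$ with
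$$
\operatorname{dist}(g,G)\le C_\pi\|\pi(g)\xi_G-\xi_G\|,\qquad\|\pi(g)-\pi(g')\|\le C_\pi\|g-g'\|. \tag{10}
$$
For fixed $x$, abbreviate $\pi(w(x))$ to $\pi(w)$, and put
$$
T=\frac{\pi(A)+\pi(B)}2,\qquad Y=\frac{\pi(A)-\pi(B)}2,\qquad D_t(\xi)=\sqrt t\,\|Y\xi\|+t\|(I-T)\xi\|.
$$
The exponent in Theorem 2 comes from the inequality
$$
D_t\le M^{-1/2}D_{Mt}. \tag{11}
$$

**Claim 7 (Diffusive estimates).** *Let $w$ be a reset word of scale $t$.*

*(a) There is a random variable $\zeta(w)\ge\operatorname{len}(w)/t$ such that $\|\pi(w)\xi-\xi\|\le\zeta(w)D_t(\xi)$ for all $\xi$. It satisfies $\Pr(\zeta(w)>s)\le Ce^{-s/C}$, uniformly in $t$ and $x$.*

*(b) If $\|\xi\|=1$ and $\xi'=\mathbb E\pi(w)\xi$, then $D_t(\xi')\le3\|\xi-\xi'\|^{1/2}$.*

*Proof.* (a) The $i$-th letter acts as $T+\sigma_iY$, with independent uniform signs $\sigma_i$. Telescoping gives
$$
\pi(w)-I=\sum_i\pi(w_{\le i-1})(T-I)+ZY,\qquad Z:=\sum_i\sigma_i\pi(w_{\le i-1}).
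$$
Take $\zeta(w)=\max(\operatorname{len}(w)/t,\|Z\|/\sqrt t)$. The length exceeds $st$ with probability at most $2^{-s}$. Given a length at most $st$, the entries of $Z$ are martingales with bounded increments. Azuma's inequality then gives $\Pr(\|Z\|>s\sqrt t)\le Ce^{-s/C}$.

(b) By (9), $t(I-T)\xi'=\xi-\xi'$. The parallelogram law gives
$$
\|Y\xi'\|^2=\|\xi'\|^2-\|T\xi'\|^2\le2\|\xi-\xi'\|/t .
$$
Add the two contributions to $D_t(\xi')$ and use $\|\xi-\xi'\|\le2$. $\blacksquare$

### A.4 Proof of Theorem 2

It suffices to prove the bound $n^{6\kappa}$ for small $\kappa>0$.

**Step 1: constants.** Let $h$ be as in Proposition 1. Choose $M$ so large that $4eh\le M^\kappa$ and that, for $\varepsilon:=M^{-1/2}$, the load bound of Proposition 1 is at most $1/(2\varepsilon)$. Then choose $\tau$ with
$$
2(2\tau)^\kappa\le M^{-8d^2}.
$$
Take the resulting template, with load $q$, length $\ell$ and $r$ auxiliary letters. Run (4) for $J$ rounds, and write $t_j=M^j$. Until Step 6 we fix $x$, and no constant depends on $x$ or $J$.

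**Step 2: bounds valid in every round.** Let $\delta_j=\|u_j(x)-v_j(x)\|$, and let $\zeta_j$ be the sum of $\zeta$ over the $r$ reset words of round $j$. Starting from $\omega_0=1$ and $\alpha_0=2$, define
$$
b_j=q\omega_j+\ell\zeta_j,\qquad\omega_{j+1}=\varepsilon b_j,\qquad\alpha_{j+1}=\varepsilon h(\alpha_j+C_\pi b_j\delta_j). \tag{12}
$$
We claim that, for all $\xi$ and for $w\in\{u_j,v_j\}$,
$$
\|\pi(w)\xi-\xi\|\le\omega_jD_{t_j}(\xi),\qquad\|(\pi(u_j)-\pi(v_j))\xi\|\le\alpha_jD_{t_j}(\xi). \tag{13}
$$

Both inequalities hold for $j=0$. Assume them for $j$. Displacements are subadditive, so every suffix $s$ of $U$ or $V$, evaluated at $(u_j,v_j,z^{(j)})$, satisfies $\|\pi(s)\xi-\xi\|\le b_jD_{t_j}(\xi)$. Together with (11), this gives the first inequality for $j+1$.

For the second, put $\Delta=\pi(u_j)-\pi(v_j)$. Telescoping writes $\pi(u_{j+1})-\pi(v_{j+1})$ as a sum of at most $h$ terms $\pm\pi(p)\Delta\pi(s)$, with $s$ such a suffix. Each term satisfies
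$$
\|\Delta\pi(s)\xi\|\le\|\Delta\xi\|+\|\Delta\|\,\|\pi(s)\xi-\xi\|\le(\alpha_j+C_\pi b_j\delta_j)D_{t_j}(\xi).
$$
Applying (11) completes the induction.

The same induction gives $\operatorname{len}(u_{j+1})\le b_jt_j\le\omega_{j+1}t_{j+1}$. By (3), we also have $\delta_{j+1}\le h\delta_j$.

**Step 3: average displacement.** Since $q\varepsilon\le1/2$, we have $\sum_{j<J}\omega_j\le2+2\ell\sum_{j<J}\zeta_j$. The $\zeta_j$ are independent and have uniform exponential tails. By Chernoff's bound, there is a constant $B_0\ge1$ such that
$$
\sum_{j<J}b_j\le B_0J \tag{14}
$$
with probability at least $1-M^{-8d^2J}$.

**Step 4: good rounds.** Let $\eta\in(0,1)$ satisfy $r\sqrt\eta\le\tau$. It will be fixed in Step 5. Call round $j$ *good* if

1. $\nu_{t_j}^x$ is within $\eta$ of the Haar measure of a closed subgroup $H$, which we select, with an envelope $G$, as a function of $(x,j)$;
2. $z^{(j)}(x)$ is within $\sqrt\eta$ of $\mathcal Z_H$;
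3. $b_j\le B_0/\kappa$.

Condition 1 fails at most $J_0$ times, by Claim 6. When it holds, an optimal coupling and Markov's inequality show that condition 2 fails with probability at most $\tau+r\sqrt\eta\le2\tau$. These failures are independent across rounds. The probability that more than $\kappa J$ of them occur is therefore at most
$$
2^J(2\tau)^{\kappa J}\le M^{-8d^2J}.
$$
Under (14), condition 3 fails at most $\kappa J$ times. Hence, with probability at least $1-2M^{-8d^2J}$, (14) holds and at most $2\kappa J+J_0$ rounds are not good. Call this event $\mathrm E_x$.

Consider a good round. Let $\xi=\xi_G$, and let $\xi'$ be its average under $\nu_{t_j}^x$. Since $H$ fixes $\xi$, we have $\|\xi-\xi'\|\le C_\pi\eta$. Claim 7(b) gives $D_{t_j}(\xi')\le3\sqrt{C_\pi\eta}$.

Put $v=v_j(x)$ and $g=v^{-1}u_j(x)$. Apply (13) to $\xi'$, bound the contribution of $\xi-\xi'$ by operator norms, and use (10). This yields
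$$
\operatorname{dist}(v,G)\le C\sqrt\eta\,(1+\omega_j),\qquad\operatorname{dist}(g,G)\le C\sqrt\eta\,(\delta_j+\alpha_j).
$$

Choose nearest points $v',g'\in G$ and $z'\in\mathcal Z_H$. Since $I\in G$, we have $|g'|\le2\delta_j$. The definition of $\mathcal Z_H$ gives $\|F(g',v',z')\|\le2\varepsilon\delta_j$. By Claim 1 and $\omega_j\le b_j\le B_0/\kappa$,
$$
\delta_{j+1}\le2\varepsilon\delta_j+K\sqrt\eta\,(\delta_j+\alpha_j), \tag{15}
$$
where $K$ does not depend on $\eta$.

**Step 5: a potential function.** Put $W=C_\pi B_0$, and fix $\eta$ so that also $WK\sqrt\eta\le\varepsilon$. Let $\Lambda_j=\alpha_j+W\delta_j$. By (12),
$$
\alpha_{j+1}\le\varepsilon h(1+b_j/B_0)\Lambda_j .
$$
In a good round, (15) gives $W\delta_{j+1}\le3\varepsilon\Lambda_j$. In any round, $W\delta_{j+1}\le h\Lambda_j$. Therefore
$$
\Lambda_{j+1}\le4h\,e^{b_j/B_0}\Lambda_j\times\begin{cases}\varepsilon&\text{if round }j\text{ is good},\\1&\text{otherwise.}\end{cases}
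$$
On $\mathrm E_x$, it follows that for all $j\le J$,
$$
\delta_j\le C(4eh)^J\varepsilon^{\,j-2\kappa J-J_0}\le C'M^{-j/2+2\kappa J}. \tag{16}
$$

Let $\Sigma_j$ be the sum of the squared prefix distances of $(u_j,v_j)$ at $x$. In a prefix of the next pair, the completed blocks contribute at most $h\delta_j$ to the distance. An unfinished block contributes only if it is one of the at most $h$ differing blocks. Hence
$$
\Sigma_{j+1}\le2h\Sigma_j+2h^2\operatorname{len}(u_{j+1})\,\delta_j^2 .
$$
Using $\Sigma_0\le4$, $\operatorname{len}(u_{j+1})\le B_0JM^j$, $2h\le M^\kappa$ and (16), we obtain $\Sigma_J\le CJ^2M^{5\kappa J}$.

**Step 6: all pairs of unitaries.** Given large $n$, let $J$ be the largest integer with $B_0JM^J\le n/3$. Then $n=O(JM^J)$. Take an $n^{-3}$-net of $U(d)^2$ with $O(n^{6d^2})\le M^{7d^2J}$ points. By a union bound, some choice of the reset words realizes $\mathrm E_x$ at every point of the net.

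For this choice, $\operatorname{len}(u_J)\le n/3$. Pad $u_J$ and $v_J$ to length $n$ with a common prefix and a common suffix, each of length at least $\lceil n/4\rceil$. At a net point, the sum in Theorem 2 is at most
$$
\Sigma_J+n\delta_J^2\le CJ^2M^{5\kappa J}\le\tfrac12n^{6\kappa}.
$$
This sum is $8n^2$-Lipschitz in $x$, so it is at most $n^{6\kappa}$ everywhere. $\blacksquare$

### A.5 Proof of Corollary 1

The lower bounds follow from Theorem 1. Indeed, $U(2)$ embeds in $U(d)$, and the trace distance of the outputs of a unitary automaton is at most $\|u(x)-v(x)\|$.

For the upper bounds, take $u,v$ from Theorem 2. Inequality (5) handles the operator norm. Let $p_i=(1-\lambda)\lambda^i$ for $i<n$ and $p_n=\lambda^n$. Let $\varphi_i$ purify $\sigma$ for $i<n$, and let $\varphi_n$ purify $\rho_0$. By (1),
$$
\Psi_w=\sum_{i=0}^n\sqrt{p_i}\,|i\rangle\otimes(w_{\le i}(x)\otimes I)\varphi_i
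$$
purifies $\rho_w$. The prefixes of $u$ and $v$ agree for $i\le n/4$, and $p_i\le1/(i+1)\le4/n$ for $n/4<i<n$. Theorem 2 and (5) therefore give $\|\Psi_u-\Psi_v\|^2\le8n^{\kappa-1}$.

For $N$ reservoirs, the squared trace distance between the joint outputs is at most
$$
1-\prod_{i=1}^N|\langle\Psi_u^{(i)},\Psi_v^{(i)}\rangle|^2\le\sum_{i=1}^N\|\Psi_u^{(i)}-\Psi_v^{(i)}\|^2\le8Nn^{\kappa-1}.
$$
The case $N=1$ bounds the margin. Error at most $1/3$ requires trace distance at least $1/3$, and hence $N\ge n^{1-\kappa}/72$. Since $\kappa$ is arbitrary, the corollary follows. $\blacksquare$

### A.6 Proof of Theorem 3

Let $\mathcal S$ consist of zero and all channels on $\mathbb C^d$, viewed as real-linear maps on Hermitian matrices. It is a compact semialgebraic semigroup of contractions for the trace norm. In this proof, $\|\cdot\|$ is the induced operator norm. Let $\mathcal S_r$ be the set of its elements of rank at most $r$.

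We prove the following by induction on $r$. For every $\varepsilon\in(0,1/2)$, there are distinct words of equal length at most $\varepsilon^{-C}$ whose values differ by at most $\varepsilon$ on $\mathcal S_r^2$. The case $r=d^2$, with padding by common letters, proves the theorem. For $r=0$, take $(a,b)$.

Let $r\ge1$, and let $(U,V)$, of length $n_1$, have accuracy $\varepsilon/2$ on $\mathcal S_{r-1}^2$. For $x=(A,B)\in\mathcal S_r^2$, put
$$
f(x)=\big|\operatorname{tr}\wedge^r(A^2B)\big|.
$$
If $A$ has rank less than $r$, then $f(x)=0$. Otherwise $E=\operatorname{im}A$ is invariant under $A$ and $AB$, and
$$
f(x)=|\det(A|_E)|\,|\det(AB|_E)|\le1 .
$$

On $\mathcal Y=\{f=1\}$, both restrictions are contractions that preserve volume, so they are isometries of $E$. They preserve the John ellipsoid of its unit ball. They are thus orthogonal for a Euclidean norm within a factor $\sqrt r$ of the given norm.

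Take words $u,v$ from (5) for $U(r)$, and set
$$
u'=u(aab,aba)\,a,\qquad v'=v(aab,aba)\,a .
$$
The final letter $a$ maps the whole space into $E$. We can therefore arrange that $\|u'-v'\|\le\varepsilon/(2n_1)$ on $\mathcal Y$, with a common length $n_2$ polynomial in $1/\varepsilon$. Put $p=u'(aab)^L$ and $p'=v'(aab)^L$. The words $U(p,p')$ and $V(p,p')$ are distinct and have equal length.

If $x$ is within $\varepsilon/(4n_1n_2)$ of $\mathcal Y$, then $\|p(x)-p'(x)\|\le\varepsilon/n_1$. Telescoping shows that the two words differ by at most $\varepsilon$ at $x$.

Otherwise, (F5) gives $1-f(x)\ge\varepsilon^{C}$. If $\mathcal Y$ is empty, the same bound follows from compactness. Since $\wedge^r(A^2B)$ has rank at most one,
$$
\|\wedge^rp(x)\|,\ \|\wedge^rp'(x)\|\le Cf(x)^{L-1}.
$$
A second application of (F5) gives $\operatorname{dist}(Q,\mathcal S_{r-1})\le C\|\wedge^rQ\|^{1/C}$ for $Q\in\mathcal S$. For some $L$ polynomial in $1/\varepsilon$, both $p(x)$ and $p'(x)$ are thus within $\varepsilon/(4n_1)$ of $\mathcal S_{r-1}$. The two words then differ at $x$ by at most
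$$
\frac\varepsilon2+2n_1\cdot\frac{\varepsilon}{4n_1}=\varepsilon .
$$
Their length $n_1(n_2+3L)$ is polynomial in $1/\varepsilon$, which completes the induction. $\blacksquare$
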